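\documentclass[11pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Threshold for Recovering\\ All Signals at Once via PhaseLift}
\author{Claude}
\date{Autonomous unpublished manuscript}

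\begin{document}
\maketitle

\begin{abstract}
Cand\`es and Li proved that PhaseLift recovers all vectors $x_0$ in $\R^n$ or $\mathbb C^n$ simultaneously from $m\ge c_0n$ random equations $|\ip{a_i,x_0}|^2=b_i$, where $c_0$ is a large unspecified constant. We prove that simultaneous recovery has a sharp threshold $\alpha_*$. If $m/n$ stays above $\alpha_*$, then with exponentially high probability all signals are recovered, stably and without help from the trace objective. If $m/n$ stays below $\alpha_*$, then with high probability trace minimization fails on some signal. The threshold lies between $6$ and $14$ in the real case and between $6$ and $26$ in the complex case.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\mathbb C$. Phase retrieval asks for a vector $x_0\in\F^n$, up to a global phase, given
\begin{equation}\label{eq:quad}
|a_i^*x_0|^2=b_i,\qquad i=1,\dots,m .
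\end{equation}
These equations are linear in $x_0x_0^*$, and PhaseLift \cite{CESV,CSV} looks for this matrix by solving
\begin{equation}\label{eq:PL}
\begin{array}{ll}
\text{minimize}&\tr X\\
\text{subject to}&X\succeq0,\quad a_i^*Xa_i=b_i,\ \ i=1,\dots,m .
\end{array}
\end{equation}
We take the $a_i$ to be independent standard Gaussian vectors in $\F^n$, with $\E a_ia_i^*=I$. Rescaling an equation does not change \eqref{eq:PL}, so all noiseless statements also hold for vectors uniform on a sphere. Our starting point is the following result.

\begin{theorem}[\cite{CL}]\label{thm:CL}
There are constants $c_0,\gamma>0$ such that, if $m\ge c_0n$, then with probability $1-O(e^{-\gamma m})$ the matrix $x_0x_0^*$ is the unique solution of \eqref{eq:PL} for every $x_0\in\F^n$.
\end{theorem}

The proof shows that $x_0x_0^*$ is even the only feasible point; see also \cite{DH}. The theorem has since been extended to higher rank \cite{KRT,KKRT}, to subgaussian vectors \cite{KS} and to heavy-tailed vectors \cite{HL}. Sun and Xu \cite{SX} recently made the constants in the noisy error bounds explicit. All of these uniform guarantees require $m/n$ to exceed a sufficiently large constant. Work on the location of the transition has concerned one signal fixed in advance, for which Abbasi, Salehi and Hassibi \cite{ASH} report the value $m=3n$ in the real case. Three questions about Theorem~\ref{thm:CL} remain.
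\begin{description}
\item \emph{Is there a ratio $m/n$ at which simultaneous recovery switches from failure to success?}
\item \emph{Does minimizing the trace lower this ratio?}
\item \emph{How large is it?}
\end{description}
We settle the first two and give explicit bounds for the third.

\begin{theorem}\label{thm:main}
There is a constant $\alpha_*=\alpha_*(\F)$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\alpha>\alpha_*$ there are $\gamma>0$ and $n_0$ such that, if $n\ge n_0$ and $m\ge\alpha n$, then with probability at least $1-e^{-\gamma m}$ the matrix $x_0x_0^*$ is the only feasible point of \eqref{eq:PL} for every $x_0\in\F^n$.
\item[(ii)] If $\alpha<\alpha_*$ and $m\le\alpha n$, then with probability tending to one as $n\to\infty$ there is an $x_0\in\F^n$ for which \eqref{eq:PL} has a feasible point of trace strictly less than $\|x_0\|_2^2$.
\item[(iii)] $6\le\alpha_*(\R)\le14$ and $6\le\alpha_*(\mathbb C)\le26$.
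\end{enumerate}
\end{theorem}

Thus, in large dimension, Theorem~\ref{thm:CL} is true for every $c_0>\alpha_*$ and false for every $c_0<\alpha_*$. Part (i) concerns plain feasibility and part (ii) concerns trace minimization, so the two programs have the same threshold. Part (iii) shows that recovering all real signals takes at least twice the number of equations reported in \cite{ASH} for one signal. We do not determine the numerical value of $\alpha_*$.

In the language of Donoho and Tanner \cite{DT}, $\alpha_*$ is a strong threshold. Write $\cA(X)=(a_i^*Xa_i)_{i\le m}$. Uniqueness of the feasible point for a fixed signal means that $\ker\cA$ meets a convex cone only at zero. For all signals, the relevant cone consists of the matrices with at most one negative eigenvalue. This cone is not convex and $\ker\cA$ is not a uniformly random subspace, so the usual theory of phase transitions in convex programs does not apply.

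The same threshold governs recovery from noisy data $b_i=|a_i^*x_0|^2+w_i$. The estimator proposed in \cite{CL} is
\begin{equation}\label{eq:PLn}
\text{minimize}\ \ \|\cA(X)-b\|_1\qquad\text{subject to}\ \ X\succeq0 .
\end{equation}

\begin{theorem}\label{thm:stab}
In the setting of Theorem~\ref{thm:main}(i), with Gaussian $a_i$, the following holds with probability at least $1-e^{-\gamma m}$. For all $x_0$ and $w$, every solution $\hat X$ of \eqref{eq:PLn} satisfies the nuclear norm bound
\[
\|\hat X-x_0x_0^*\|_*\le C_\alpha\frac{\|w\|_1}{m}.
\]
\end{theorem}

This extends the error bound of \cite{CL} to every ratio above $\alpha_*$. Below $\alpha_*$ the bound fails already for $w=0$.

\section{Proofs}

We define $\alpha_*$ as the supremum of the ratios at which approximate failure is not exponentially unlikely. Success above $\alpha_*$ is then easy, and the work lies in proving failure below it. Section~\ref{sec:near} produces approximate counterexamples in infinitely many dimensions. Section~\ref{sec:limit} transfers them to all large dimensions, and Section~\ref{sec:exact} makes them exact. Section~\ref{sec:bounds} proves the numerical bounds.

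Put $\beta=1$ if $\F=\R$ and $\beta=2$ if $\F=\mathbb C$. From now on, matrix spaces are real Hilbert spaces with $\ip{Y,Z}=\re\tr Y^*Z$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The matrix $A$ has rows $a_i^*$, and $A_S$ consists of the rows indexed by $S$. The set $\St(n,k)=\{x\in\F^{n\times k}:x^*x=I\}$ carries its uniform probability measure $dx$. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but never on $n$. We use freely that a Gaussian matrix with both dimensions $O(n)$ has norm $O(\sqrt n)$ with probability $1-e^{-cn}$.

\subsection{Approximate counterexamples}\label{sec:near}

Let $\cK$ be the set of Hermitian matrices $H$ with $\|H\|_*=1$ and at most one negative eigenvalue. Let $N_\eps(m,n)$ be the event that $\|\cA(H)\|_\infty\le\eps$ for some $H\in\cK$. Call $\alpha>1$ \emph{subcritical} if, for every $\eps>0$,
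\[
\P\big(N_\eps(\lfloor\alpha n\rfloor,n)\big)\ge e^{-\eps n}\quad\text{for infinitely many }n .
\]
Any smaller ratio above $1$ is then subcritical too. We define $\alpha_*$ as the supremum of the subcritical ratios.

Let $\cW$ be the set of pairs $(u,V)$, where $u\in\F^n$ is a unit vector and $V$ is a matrix with $V^*u=0$ and $\|V\|_F\le1$. Put
\[
F_i(u,V)=|a_i^*u|-\|a_i^*V\|,\qquad
\Delta_p(m,n)=n^{-1/p}\min_{\cW}\|F(u,V)\|_p\quad(p=1,2).
\]
We use three simple facts repeatedly.

\emph{Concentration.} For $m=O(n)$, $\Delta_p$ is a $C/\sqrt n$-Lipschitz function of $A$. Hence $\P(\Delta_p\le t)\ge e^{-\eps n}$ implies $\E\Delta_p\le t+C\sqrt\eps$.

\emph{Deletion.} If with probability $\pi$ some set of $m-j$ rows has a given property, then the first $m-j$ rows have it with probability at least $\pi/\binom mj$.

\emph{Rank reduction.} Given $(u,V)\in\cW$ and $2\le k\le n$, there is $(u,V')\in\cW$ such that $V'$ has $k-1$ orthogonal columns and
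\begin{equation}\label{eq:rank}
\|F(u,V')-F(u,V)\|_2\le C\|A\|/\sqrt k .
\end{equation}
To see this, take $V''=VG/\sqrt{k-1}$, where $G$ is Gaussian with $k-1$ columns. Then $\E\|F(u,V'')-F(u,V)\|_2^2\le C\|A\|^2/k$ and $\E(\|V''\|_F-\|V\|_F)^2\le C/k$. Pick a good $G$, divide by $\max(1,\|V''\|_F)$, and multiply on the right by a unitary matrix.

Now let $m=\lfloor\alpha n\rfloor$ with $\alpha>1$, and write $A=U\Sigma^{1/2}$ with $\Sigma=A^*A$. The matrix $U$ is uniform on $\St(m,n)$. The matrix $\Sigma$ is independent of $U$ and unitarily invariant, and its spectrum lies in $[cn,Cn]$ with probability $1-e^{-cn}$. Let $N'_\eps$ be the event that some $H_0\in\cK$ satisfies
\begin{equation}\label{eq:white}
|(UH_0U^*)_{ii}|\le\eps/n\quad\text{for all }i .
\end{equation}
Summing over $i$ gives $|\tr H_0|\le\alpha\eps$. Taking $H_0$ proportional to $\Sigma^{1/2}H\Sigma^{1/2}$ shows that
\begin{equation}\label{eq:NN}
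\P(N_\eps)\le\P(N'_{C\eps})+e^{-cn}.
\end{equation}
The next lemma is the reason why the trace objective does not move the threshold.

\begin{lemma}\label{lem:trace}
If $\alpha$ is subcritical, then $\liminf_n\E\Delta_1(\lfloor\alpha n\rfloor,n)=0$.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. By \eqref{eq:NN}, $\P(N'_\eps)\ge e^{-\eps n}$ for infinitely many $n$. On $N'_\eps$, choose $H_0$ as a function of $U$ alone, and set $H=n\Sigma^{-1/2}H_0\Sigma^{-1/2}$. Then $\|\cA(H)\|_\infty\le\eps$, and $H$ has at most one negative eigenvalue.

Condition on $U$ and on a spectrum of $\Sigma$ in $[cn,Cn]$, so that $c\le\|H\|_*\le C$. For each unit eigenvector $w$ of $H_0$, unitary invariance gives $nw^*\Sigma^{-1}w=\tr\Sigma^{-1}+o(1)$ in $L^1$. Thus $\tr H=(\tr H_0)\tr\Sigma^{-1}+o(1)$ in $L^1$, and $|\tr H|\le C\eps$ with conditional probability at least $1/2$.

In that case a bounded multiple of $H$ equals $VV^*-uu^*$, where $\|u\|=1$, $V^*u=0$ and $\|V\|_F^2=1+O(\eps)$. Since $|s-t|^2\le|s^2-t^2|$ for $s,t\ge0$, we have $\|F(u,V)\|_\infty\le C\sqrt\eps$. Rescaling $V$ gives $\Delta_1\le C\sqrt\eps$. This happens with probability at least $e^{-\eps n}/4$, and concentration finishes the proof.
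\end{proof}

\subsection{From some dimensions to all dimensions}\label{sec:limit}

To replace $\liminf$ by $\lim$ in Lemma~\ref{lem:trace}, we need the following tool.

\begin{lemma}\label{lem:limit}
Let $\ell:\F^k\to\R$ be Lipschitz, and put $e(m,n)=\E\min_{x\in\St(n,k)}\sum_{i\le m}\ell(a_i^*x)$. Then $e(\lfloor\alpha n\rfloor,n)/n$ converges for every $\alpha>0$.
\end{lemma}

This is the ground state energy of a spherical perceptron with $k$ weight vectors. For one real vector and a bounded continuous potential, a formula for the free energy is given in \cite{OAI}. We need every $k$ and both fields, but only convergence, and we prove it directly. The method is Guerra--Toninelli interpolation \cite{GT} combined with Panchenko's ultrametricity and synchronization theorems. Ho \cite{Ho} likewise compares a system with one of a multiple of its size to prove convergence for nonconvex vector spin glasses; see \cite{Chen} for spherical models.

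The sign of the interpolation comes from a deterministic inequality. Its proof is a matrix version of the M\'ezard--Parisi rules for hierarchical matrices \cite{MP}. Call a pair $(p,q)$ of bounded measurable paths of Hermitian $k\times k$ matrices on $[0,1]$ \emph{admissible} if $q$ is nondecreasing, $0\preceq q\preceq I$, and for almost every $u$
\begin{equation}\label{eq:SD}
Yq-pX+\int_0^upq+u\,pq=0,\quad\text{where}\quad
X(u)=I-\int_u^1q,\quad Y(u)=I-\int_0^1pq+\int_u^1p .
\end{equation}

\begin{lemma}\label{lem:mono}
If $(p,q)$ and $(\tilde p,\tilde q)$ are admissible, then $\int_0^1\ip{p-\tilde p,q-\tilde q}\ge0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:SD} says that $YX+u\int_0^upq$ is constant, and its value at $u=1$ is $I$. Put $D=X-uq\succeq0$. Using \eqref{eq:SD} again, we get $(Y+up)D=I$ almost everywhere. Since $q$ is nonnegative and nondecreasing, $0\prec D(u)\preceq X(0)\preceq X(\eps)$ for every $\eps\in(0,1)$. Also $Y(\eps)=X(\eps)^{-1}+O(\eps^2)$.

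Write $\delta p=p-\tilde p$, and similarly for the other paths. Consider the nonnegative quadratic form $T(M)=\tr\big(X(\eps)^{-1}M\tilde X(\eps)^{-1}M\big)$ on Hermitian matrices. The preceding facts give
\[
-\ip{\delta(D^{-1}),\delta D}=\tr(D^{-1}\delta D\,\tilde D^{-1}\delta D)\ge T(\delta D),\qquad
\ip{\delta Y(\eps),\delta X(\eps)}=-T(\delta X(\eps))+O(\eps^2).
\]
Expanding $\delta D=\delta X-u\,\delta q$ and $\delta(D^{-1})=\delta Y+u\,\delta p$, we find
\[
\ip{\delta p,\delta q}=-\frac{d}{du}\frac{\ip{\delta Y,\delta X}}u-\frac{\ip{\delta(D^{-1}),\delta D}}{u^2},\qquad
\frac{T(\delta D)}{u^2}=T(\delta q)-\frac d{du}\frac{T(\delta X)}u .
\]
Integrate over $[\eps,1]$ and use $\delta X(1)=0$. This gives $\int_\eps^1\ip{\delta p,\delta q}\ge\int_\eps^1T(\delta q)-O(\eps)\ge-O(\eps)$. Let $\eps\to0$.
\end{proof}

Let $\phi:\F^k\to\R$ be smooth with bounded first and second derivatives. Let $g_i,\tilde g_i$ be finitely many independent standard Gaussian row vectors in $\F^n$, and let $h_i^0$ be bounded $\F^k$-valued functions on a probability space with measure $\mu$. For nonnegative weights with $\sum_i(s_i+\tilde s_i)\le2\alpha n$, put
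\[
\Psi(s,\tilde s)=\E\log\int\exp\Big(\sum_i\phi(h_i)\Big)dx\,d\tilde x\,d\mu,\qquad
h_i=h_i^0+\sqrt{s_i}\,g_ix+\sqrt{\tilde s_i}\,\tilde g_i\tilde x,
\]
where $x,\tilde x\in\St(n,k)$.

\begin{lemma}\label{lem:avg}
With $\bar s=(s+\tilde s)/2$, we have $\Psi(\bar s,\bar s)\ge\Psi(s,\tilde s)-\eps_nn$, where $\eps_n\to0$ depends only on $\phi$, $k$ and $\alpha$.
\end{lemma}

\begin{proof}
Suppose that $\Psi(\bar s,\bar s)\le\Psi(s,\tilde s)-cn$ along a sequence of examples with $n\to\infty$. Move both weight vectors linearly to $\bar s$ as $t$ goes from $0$ to $1$. Let $\ip{\cdot}_t$ denote the average over independent samples (replicas) from the Gibbs measure, which we index by superscripts. With the row vectors $\psi_i=\nabla\phi(h_i)$, define the uniformly bounded matrices
\[
R^{ll'}=(x^l)^*x^{l'},\qquad p^{ll'}=\frac1{\beta^2n}\sum_is_i(t)(\psi_i^l)^*\psi_i^{l'},
\]
and likewise $\tilde R$ and $\tilde p$. Differentiate in $t$ and use Gaussian integration by parts. The one-replica terms cancel, because $s_i(t)+\tilde s_i(t)$ is constant and $R^{11}=\tilde R^{11}=I$. What remains is
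\begin{equation}\label{eq:deriv}
\partial_t\Psi=\frac{\beta n}{4(1-t)}\,\E\big\langle\re\tr\big[(p^{12}-\tilde p^{12})(R^{21}-\tilde R^{21})\big]\big\rangle_t .
\end{equation}
This is $O(n)$, since $p^{12}-\tilde p^{12}=O(1-t)$.

\emph{Step 1: perturbation.} Let $Q^{ll'}=\diag(R^{ll'},\tilde R^{ll'})$, written as a real matrix of order $2\beta k$. It is an overlap matrix of real vector spins, with $Q^{ll}=I$. Following \cite{Potts,Vector}, enumerate as $K_j$ the finite products of the functions $Q\mapsto\lambda^TQ^{\circ r}\lambda$, where $\lambda$ is a rational vector and $Q^{\circ r}$ is an entrywise power. Let $H_j(x,\tilde x)$ be independent Gaussian polynomials with covariances $K_j(Q^{12})$. Add $n^{1/3}\sum_jc_jw_jH_j$ to the exponent. Here the $w_j$ are independent and uniform on $[1,2]$, and the $c_j>0$ decrease fast enough for the covariance to be smooth in $Q$. This changes $\Psi$ by $O(n^{2/3})$ and preserves \eqref{eq:deriv}.

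The logarithm of the partition function has fluctuations $O(\sqrt n)=o(n^{2/3})$, by Gaussian concentration. Therefore the error in the Ghirlanda--Guerra identity
\begin{equation}\label{eq:GG}
\E\ip{fK_j(Q^{1,l+1})}_t=\frac1l\E\ip f_t\,\E\ip{K_j(Q^{12})}_t+\frac1l\sum_{l'=2}^l\E\ip{fK_j(Q^{1l'})}_t
\end{equation}
tends to zero on average over $w$, uniformly over functions $|f|\le1$ of $l$ replicas \cite[Section 3.2]{Book}. The proof of this fact integrates by parts only in $H_j$, so $f$ may depend on the $g_i$ and $\tilde g_i$.

For a small $c'>0$, the set of $(t,w)$ with $t\le1-c'$ and $\partial_t\Psi\le-c'n$ has measure bounded below. We can thus choose $(t_n,w_n)$ in this set so that all errors in \eqref{eq:GG} tend to zero. Pass to a limit in law of the array $(Q,p,\tilde p)$.

The limit satisfies \eqref{eq:GG} exactly, which has two consequences. First, the array $\tr Q^{ll'}$ is ultrametric: among three replicas, the two smallest values are equal \cite{Ultra}. Second, $Q^{ll'}$ is a deterministic, nondecreasing, symmetric positive semidefinite function of $\tr Q^{ll'}$ (\cite[Theorem 3]{Potts}; see \cite[Section 5]{Vector} for general vector spins).

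Represent $\tr Q^{12}$ as its quantile function at a uniform variable $u_{12}\in[0,1]$. Then $R^{12}=q(u_{12})$ for a nondecreasing path $0\preceq q\preceq I$. Define $p(u_{12})=\E[p^{12}\mid\tr Q^{12}]$, which is Hermitian by exchangeability. Define $\tilde q$ and $\tilde p$ in the same way. By \eqref{eq:deriv},
\begin{equation}\label{eq:neg}
\int_0^1\ip{p-\tilde p,q-\tilde q}<0 .
\end{equation}

\emph{Step 2: both pairs are admissible.} Return to finite $n$. Fix a $k\times k$ matrix $M$ and a smooth function $f$ of $Q^{12}$. In the variable $x^1\in\St(n,k)$, the tangent vector field $\xi=(I-x^1(x^1)^*)x^2M$ has divergence $-\beta(n-k)\re\tr(R^{12}M)$. Apply the divergence theorem to $f\xi$ times the Gibbs density. The derivative of $f$ contributes $O(1)$. That of the perturbation contributes $O(n^{2/3})$, by Gaussian integration by parts. Hence
\[
\beta n\,\E\ip{f\re\tr(R^{12}M)}_t=\sum_i\sqrt{s_i(t)}\;\E\ip{f\re(g_i\xi(\psi_i^1)^*)}_t+o(n).
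\]
Now integrate by parts in $g_i$. Because $(x^1)^*\xi=0$, differentiating $\psi_i^1$ or the density of the first replica gives zero. The second replica and the normalization of the Gibbs measure give, in the limit,
\begin{equation}\label{eq:SDrep}
R^{12}=\E\big[\,p^{12}(I-R^{21}R^{12})-2p^{13}(R^{32}-R^{31}R^{12})\,\big|\,Q^{12}\big].
\end{equation}

By \eqref{eq:GG}, given $(Q^{13},p^{13})$, each of $\tr Q^{12}$ and $\tr Q^{23}$ has as its law the even mixture of the unconditional law and the point mass at $\tr Q^{13}$. These marginals and ultrametricity determine the joint law. Indeed, if one of the two traces differs from $\tr Q^{13}$, it determines the other. So we may replace $p^{13}$ in \eqref{eq:SDrep} by its conditional mean given $\tr Q^{13}$.

It also follows that the three traces are the quantiles at a triple $(u_{12},u_{13},u_{23})$ with the following law. Given $u_{12}=u$, twice the law of $(u_{13},u_{23})$ consists of Lebesgue measure $dv$ on the points $(v,v)$ with $v<u$, Lebesgue measure on each of the families $(v,u)$ and $(u,v)$ with $v>u$, and mass $u$ at $(u,u)$. Thus \eqref{eq:SDrep} becomes
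\[
q=p(I-q^2)-\Big[\int_0^upq+\Big(\int_u^1p\Big)q+p\int_u^1q+u\,pq\Big]+\Big[\int_0^1pq+pq\Big]q .
\]
Both brackets are constant on intervals where the quantile function is constant, so conditioning on $u_{12}$ or on $Q^{12}$ gives the same result. The last display is \eqref{eq:SD}. The same argument applies to $(\tilde p,\tilde q)$, so \eqref{eq:neg} contradicts Lemma~\ref{lem:mono}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
After mollifying, we may assume that $\ell$ is smooth with bounded first and second derivatives. Put $\phi=-\lambda\ell$ with $\lambda>0$, and $m=\lfloor\alpha n\rfloor$. For a doubly stochastic $L\times L$ matrix $S$, let
\[
\Phi(S)=\E\log\int_{\St(n,k)^L}\exp\sum_{b\le L}\sum_{i\le m}\phi\Big(\sum_{a\le L}\sqrt{S_{ba}}\,g_{iba}x_a\Big)dx_1\cdots dx_L,
\]
where the $g_{iba}$ are independent Gaussian rows. Let $S_\infty$ have all entries $1/L$. Stacking the matrices $x_a/\sqrt L$ gives an element of $\St(Ln,k)$. Also, a ball of radius $\eta$ in $\St(n,k)$ has measure at least $(\eta/C)^{\beta nk}$. Hence
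\[
\Phi(S_\infty)\le-\lambda\,e(Lm,Ln),\qquad
\Phi(I)\ge-L\big[\lambda\,e(m,n)+C\lambda\eta n+Cn\log(C/\eta)\big].
\]

For each even $L\ge4$, take a cubic graph on $L$ vertices whose spectral gap is at least an absolute constant \cite{HLW}. Split its edges into five matchings, and let $P_j$ be the projection that averages coordinates along the $j$th matching. A vector whose norm is nearly preserved by $P_1\cdots P_5$ is nearly fixed by every $P_j$. So the gap gives $\|P_1\cdots P_5-S_\infty\|\le1-c$.

The matrix $S_r=(P_1\cdots P_5)^r$ arises from $I$ by averaging two columns $3rL/2$ times. At each step, apply Lemma~\ref{lem:avg} conditionally on the Gaussian rows attached to the other columns. This gives $\Phi(S_r)\ge\Phi(I)-2rL\eps_nn$.

Next, interpolate linearly from $S_r$ to $S_\infty$. Row sums are constant, so the one-replica terms cancel as in \eqref{eq:deriv}. The derivative is the mean of
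\[
\frac1{2\beta}\sum_{a,b}(S_r-S_\infty)_{ba}\re\tr\Big[\sum_{i\le m}(\psi^1_{ib})^*\psi^2_{ib}\,(x_a^2)^*x_a^1\Big],
\]
which is at most $C\lambda^2Ln(1-c)^r$ in absolute value. Altogether,
\[
\frac{e(Lm,Ln)}{Ln}\le\frac{e(m,n)}n+C\eta+\frac{C\log(C/\eta)}\lambda+C\lambda(1-c)^r+\frac{2r\eps_n}\lambda .
\]
Choosing $\eta,\lambda,r,n$ in this order shows that the error is $o(1)$ as $n\to\infty$, uniformly in $L$.

Finally, for large $N$, choose an even $L$ with $Ln\le N<(L+2)n$. Adding columns does not increase $e$, and the $j=\lfloor\alpha N\rfloor-Lm\le L+2\alpha n$ extra rows change it by at most $C\sqrt{jN}$. So $\limsup_Ne(\lfloor\alpha N\rfloor,N)/N\le e(m,n)/n+o(1)$. Take the $\liminf$ in $n$.
\end{proof}

For $\sigma$ in the unit ball of $\R^{k-1}$ and $h=(h_0,\dots,h_{k-1})\in\F^k$, put
\[
\ell_\sigma(h)=\Big||h_0|-\Big(\sum_{j\ge1}\sigma_j^2|h_j|^2\Big)^{1/2}\Big| .
\]

\begin{corollary}\label{cor:all}
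If $1<\alpha<\alpha_*$, then $\E\Delta_2(\lfloor\alpha n\rfloor,n)\to0$.
\end{corollary}

\begin{proof}
Take a subcritical $\alpha'>\alpha$ and $m=\lfloor\alpha'n\rfloor$. Let $e_\sigma$ be the function $e$ for $\ell=\ell_\sigma$, and let $\sigma$ range over a finite $1/k$-net. By \eqref{eq:rank} and Gaussian concentration, $\E\Delta_1(m,n)$ is within $C/\sqrt k+o(1)$ of $\min_\sigma e_\sigma(m,n)/n$. The latter converges for every $k$. So $\E\Delta_1(m,n)$ converges, and its limit is zero by Lemma~\ref{lem:trace}.

Fix a small $\eps<\alpha'-\alpha$. With probability at least $1/2$, some pair in $\cW$ has $|F_i|\le\eps$ for all but $\eps n$ indices. By deletion, $\Delta_2(\lfloor\alpha n\rfloor,n)\le C\eps$ with probability at least $e^{-C\eps\log(1/\eps)n}$. Apply concentration and let $\eps\to0$.
\end{proof}

\subsection{Exact counterexamples}\label{sec:exact}

We now turn an approximate zero of $F$ into an exact one, at the price of a few more unknowns.

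\begin{lemma}\label{lem:exact}
Let $\alpha>1$ and $m=\lfloor\alpha n\rfloor$, and suppose that $\E\Delta_2(m,n)\to0$. Fix $\delta\in(0,1/2)$, and let $A$ be Gaussian with $m$ rows and $n+2\lceil\delta n\rceil$ columns. With probability tending to one, there are $u',V'$ with $F(u',V')=0$ and $\|V'\|_F<\|u'\|$.
\end{lemma}

The difficulty is to invert the Jacobian of $F$ at a point that depends on $A$. Its rows are tensor products of the $a_i$ with certain directions $\theta_i$. We first show, by the standard leave-one-out analysis of a resolvent, that such a matrix has few small singular values unless too many $\theta_i$ lie near a small subspace.

\begin{lemma}\label{lem:KR}
Fix $\alpha,\delta,\rho>0$, and put $K=\lceil4\alpha/\delta\rceil$. Let $k>K$ and $\delta n/2\le d\le2n$. Consider at most $\alpha n$ row vectors $\theta_i\in\F^k$ of norm $\sqrt2$ such that
\begin{equation}\label{eq:spread}
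\#\{i:\dist(\theta_i,E)\le\rho\}\le\beta d\dim E-\delta n/2
\end{equation}
for all $\F$-subspaces $E$ with $1\le\dim E\le K$. Let $g_i\in\F^d$ be independent standard Gaussian columns, and let $\Gamma$ be the real Gram matrix of the matrices $y_i=g_i\theta_i/\sqrt d$. Then for each fixed $\eps\in(0,1)$,
\[
\E\tr\eps(\eps+\Gamma)^{-1}\le C\eps n+o(n),
\]
uniformly in $k$, $d$ and $\theta$, with $C=C(\alpha,\delta,\rho)$.
\end{lemma}

\begin{proof}
Let $G=(\eps+\sum_iy_i\otimes y_i)^{-1}$, an operator on the real space $\F^{d\times k}$, and let $G_i$ omit the $i$th term. For a fresh Gaussian $g$, put $M(\theta,\theta')=d^{-1}\E\ip{g\theta,G(g\theta')}$. Multiplying both arguments by the same phase does not change $M$. So $M$ is the real part of a positive definite Hermitian form, with eigenvalues $\mu_1\le\dots\le\mu_k$. For $j\le K$, let $\Pi$ project each row onto the span $E$ of the first $j$ eigenvectors.

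In $L^2$ we have $\ip{\Pi y_i,G_iy_i}=M(\Pi\theta_i,\theta_i)+o(1)$, and the same without $\Pi$. Indeed, the variance given $G_i$ is $O(\eps^{-2}/d)$. Removing or resampling one term changes the conditional mean by $O(1/(\eps d))$, so the Efron--Stein inequality applies to that mean. Take the trace of $\Pi=\Pi G(\eps+\sum_iy_i\otimes y_i)$ and use the Sherman--Morrison formula:
\begin{equation}\label{eq:dyson}
\beta dj=\eps\beta d\sum_{l\le j}\mu_l+\sum_i\frac{M(\Pi\theta_i,\theta_i)}{1+M(\theta_i,\theta_i)}+o(n).
\end{equation}

Each fraction is at most $1$. Since $\beta dK\ge2\alpha n$, the case $j=K$ gives $\mu_K\ge c/\eps$. If $\dist(\theta_i,E)>\rho$, the $i$th fraction is at most $2\mu_j/(\rho^2\mu_{j+1})$. So \eqref{eq:spread} and \eqref{eq:dyson} give
\[
\delta/2\le C\eps\mu_j+C\mu_j/\mu_{j+1}+o(1).
\]
By downward induction on $j$, $\mu_1\ge c/\eps$. The claim follows from $\tr\eps(\eps+\Gamma)^{-1}=\sum_i(1+\ip{y_i,G_iy_i})^{-1}$.
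\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Put $d_0=\lceil\delta n\rceil$ and $k=\lfloor n^{1/3}\rfloor$. Split $A=[A_0,A_1,A_2]$ into $n$, $d_0$ and $d_0$ columns, and let $B=[A_0,A_1]$ have rows $B_i$. For a set $T$ of rows, let $P_T$ be the projection onto $\ker B_T$.

\emph{Step 1: uniform properties of $B$.} Each of the following holds with probability $1-e^{-cn}$, for suitable small constants.
\begin{enumerate}
\item[(a)] $\|B_T^*y\|\ge c\sqrt n\|y\|$ for all $y$ and all $|T|\le n+\delta n/2$.
\item[(b)] Given $\eta>0$: $\|(A_0)_Sw\|\ge c\sqrt n\|w\|$ for all $w$ and all $|S|\ge(1+\eta)n$.
\item[(c)] Given $j\ge1$ and $\eta>0$: if $x\in\St(n,j)$, $\|\sigma\|\le1$ and $\|(A_0x)_S\|_F^2+\sum_i\ell_\sigma((A_0x)_i)^2\le c^2n$, then $m-|S|\le\beta j(n-|S|)+\eta n$.
\item[(d)] Given $\rho>0$: if $|T|\le n+\delta n/2$ and $(\theta_i)_{i\notin T}$ satisfies the hypotheses of Lemma~\ref{lem:KR} with $d=n+d_0-|T|$, then the map $\lambda\mapsto\sum_{i\notin T}\lambda_iP_TB_i^*\theta_i$ on real vectors has at most $\delta n/4$ singular values below $c\sqrt n$.
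\end{enumerate}

For (a)--(c), work on the event $\|B\|\le C\sqrt n$, and take a union bound over the $2^m$ sets of rows and a net of mesh $c$. The net has $(C/c)^{D_1}$ points, and each is bad with probability at most $(Cc)^{D_2}$. Here $(D_1,D_2)$ equals $(\beta|T|,\beta(n+d_0))$ in (a), $(\beta n,\beta|S|)$ in (b), and $(\beta jn+j,\ \beta j|S|+m-|S|)$ in (c). For (c) we use that $|h_0|$ has a bounded density and is independent of the other coordinates of a Gaussian vector $h$. In each case to be excluded, $D_2-D_1$ is at least a fixed positive multiple of $n$, so a small $c$ suffices.

For (d), fix $T$ and $\theta$ and condition on $B_T$. The vectors $P_TB_i^*$ are then independent standard Gaussians in dimension $d$. The statistic in Lemma~\ref{lem:KR} is an $O_\eps(1)$-Lipschitz function of them, by the Hoffman--Wielandt inequality for singular values. So it exceeds its mean by $\eps n$ with probability at most $e^{-c_\eps n^2}$. This permits a union bound over $T$ and over a net of the allowed $\theta$ with small fixed mesh in each row, which has $e^{O(nk)}$ points. Moving every $\theta_i$ by at most $\tau$ changes the statistic by $O_\eps(\tau n)$. The statistic is at least half the number of eigenvalues of $\Gamma$ below $\eps$, so a small $\eps$ gives (d).

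By concentration and the Borel--Cantelli lemma, we may now fix a sequence of matrices $B$ with $\|B\|\le C\sqrt n$, for which $\Delta_2$ of $A_0$ tends to zero and (a)--(d) hold eventually for each choice of the parameters. Only $A_2$ remains random. It suffices to prove the conclusion along a further subsequence of any given subsequence.

\emph{Step 2: the directions satisfy \eqref{eq:spread}.} By \eqref{eq:rank}, there is an $n\times k$ matrix $W=[u,V]$, with $(u,V)\in\cW$ and $\|F(W)\|_2=o(\sqrt n)$, whose columns are orthogonal and have norms $1\ge\sigma_1\ge\sigma_2\ge\cdots$. Let $Z_i=(z_i,v_i)$ be the rows of $A_0W$. Pass to a subsequence along which the empirical law of the $\|Z_i\|$ converges, and so does $\sum_{l\ge j}\sigma_l^2$ for each $j\le K$. The last sum is the squared Frobenius distance from $W$ to the matrices of rank at most $j$.

Let $J_0=\{i:\|Z_i\|\le r_n\}$, where $r_n\to0$ so slowly that $|J_0|/m$ tends to the limiting mass at zero. By (b) with $w=u$, $|J_0|\le n+o(n)$. There are a fixed $r>0$ and a set $J\supseteq J_0$ with $|J\setminus J_0|\le\delta n/8$ such that
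\[
r\le|z_i|,\|v_i\|\le1/r\quad(i\notin J),\qquad\max_{i\notin J}|F_i(W)|\to0 .
\]
For $i\notin J$, let $\theta_i=(z_i/|z_i|,-v_i/\|v_i\|)$. This is the gradient of $(z,v)\mapsto|z|-\|v\|$ at $Z_i$. Call $T\supseteq J$ \emph{allowed} if $|T\setminus J|\le\delta n/8$. For such $T$,
\[
|T|\le n+\delta n/2,\qquad d:=n+d_0-|T|\ge n-|J_0|+3\delta n/4 .
\]
We claim that \eqref{eq:spread} holds for $(\theta_i)_{i\notin T}$, with one small $\rho$ for all allowed $T$. Let $\dim E=j\le K$, and let $S$ be the set counted in \eqref{eq:spread}.

Suppose first that $\lim\sum_{l\ge j}\sigma_l^2>0$. Let $E'$ be the image of $E$ under $(z,v)\mapsto(z,-v)$. For $i\in S\cup J_0$, the row $Z_i$ is within $2\rho/r$ of $E'$. Projecting the rows of $W$ orthogonally to $E'$ gives a matrix $W^\perp$ with $\|W^\perp\|_F\ge c$ and $\|(A_0)_{S\cup J_0}W^\perp\|_F\le2\rho\sqrt m/r$. For small $\rho$, (b) forces $|S|+|J_0|\le n+\delta n/4$. Hence $|S|\le d-\delta n/2$.

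Otherwise, let $j'\le j$ be the least positive index with $\sum_{l\ge j'}\sigma_l^2\to0$. The first $j'$ columns of $W$ have norms bounded below. Normalize them and apply (c) to the set $J_0$. This gives
\[
|S|\le m-|J_0|\le\beta j'(n-|J_0|)+o(n)\le\beta jd-\delta n/2,
\]
and the claim follows.

\emph{Step 3: the Jacobian is onto.} Pad $W$ with zero rows, so that $AW=A_0W$. Define the real subspaces
\[
\cD=\{[D_0,D_1]:\ip{D_0,u}=\ip{D_1,V}=0\},\qquad
\cR_T=\{R\in\F^{m\times k}:R_i=\lambda_i\theta_i,\ \lambda_i\in\R,\text{ for }i\notin T\}.
\]
We claim that, with probability tending to one,
\begin{equation}\label{eq:onto}
\|\Pi_\cD A^*R\|_F\ge c\sqrt n\|R\|_F\quad\text{for all allowed $T$ and all }R\in\cR_T,
\end{equation}
where $\Pi_\cD$ is the orthogonal projection. The matrix $\Pi_\cD A^*R$ consists of a block $\mathcal LR$ that does not involve $A_2$, and the block $A_2^*R$.

By (d), on a subspace of $\cR_T$ of codimension at most $\delta n/4$ we have $\|B^*R\|_F\ge\|P_TB^*R\|_F\ge c\sqrt n\|\lambda\|$. By (a), we always have $\|B^*R\|_F\ge c\sqrt n\|R_T\|_F-C\sqrt n\|\lambda\|$. Two more linear conditions ensure that $\mathcal LR=B^*R$. So the singular vectors of $\mathcal L$ with singular value below a small multiple of $\sqrt n$ span a space $\cR^0_T$ of dimension at most $\delta n/4+2\le d_0/2$.

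For a fixed $R$ of Frobenius norm one, $\beta\|A_2^*R\|_F^2$ is a convex combination of $\chi^2_{\beta d_0}$ variables. Jensen's inequality for its Laplace transform gives $\P(\|A_2^*R\|_F\le2t\sqrt n)\le(Ct)^{d_0}$ for small $t$. Take a union bound over $T$ and a net of the unit sphere of $\cR^0_T$ with $(C/t)^{d_0/2}$ points. For a small fixed $t$, we get $\|A_2^*R\|_F\ge t\sqrt n\|R\|_F$ on every $\cR^0_T$, with probability tending to one. Now decompose $R=R^0+R^1$ with $R^0\in\cR_T^0$ and $R^1\perp\cR_T^0$. Then
\[
\|\mathcal LR\|_F\ge c\sqrt n\|R^1\|_F,\qquad
\|A_2^*R\|_F\ge t\sqrt n\|R^0\|_F-C\sqrt n\|R^1\|_F,
\]
and \eqref{eq:onto} follows. By duality, the map $D\mapsto\Pi_{\cR_T}AD$ from $\cD$ to $\cR_T$ has a right inverse of norm at most $C_1/\sqrt n$.

\emph{Step 4: correction.} We finish with a variational argument in the manner of Ekeland. Let $W_s=[u,(1-s)V]$, where $s>0$ is small and fixed. Then $\|F(W_s)\|_2\le Cs\sqrt n$ for large $n$. Let $W'=[u',V']$ minimize
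\begin{equation}\label{eq:ek}
\|F(W')\|_2+\frac{\sqrt n}{4C_1}\|W'-W_s\|_F\quad\text{over }W_s+\cD .
\end{equation}
Comparison with $W_s$ gives $\|W'-W_s\|_F\le Cs$. Let $Z_i'=(z_i',v_i')$ be the rows of $AW'$, and put $T=J\cup\{i:\|Z_i'-Z_i\|>\tau\}$ for a small constant $\tau$. Since $|T\setminus J|\le Cs^2n/\tau^2$, the set $T$ is allowed once $s$ is small compared with $\tau$.

By Step 3, there is $D\in\cD$ with $\|D\|_F\le C_1\|F(W')\|_2/\sqrt n$ such that
\[
(AD)_i=\big(-F_i(W')\,z_i'/|z_i'|,\ 0\big)\quad(i\in T),\qquad
\ip{\theta_i,(AD)_i}=-F_i(W')\quad(i\notin T).
\]
Here $z_i'/|z_i'|$ means $1$ if $z_i'=0$. For $i\in T$ and $0\le t\le1$, we have $F_i(W'+tD)=(1-t)F_i(W')$ exactly. For $i\notin T$, the gradient at $Z_i'$ is within $C\tau/r$ of $\theta_i$. For small $\tau$ it follows that
\[
\|F(W'+tD)\|_2\le(1-t/2)\|F(W')\|_2+o(t)\quad\text{as }t\downarrow0 .
\]
The second term of \eqref{eq:ek} grows by at most $t\|F(W')\|_2/4$. Minimality therefore forces $F(W')=0$. Finally, $W'-W_s\in\cD$ gives $\|u'\|\ge1$ and $\|V'\|_F^2\le(1-s)^2+Cs^2$, which is less than $1$ for small $s$.
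\end{proof}

\subsection{Bounds on the threshold}\label{sec:bounds}

For the lower bound, we find a signal whose measurements are nearly constant, and show that a matrix orthogonal to the signal can imitate them.

\begin{lemma}\label{lem:flat}
Let $m=6n$, and fix $M,\eps>0$. For large $n$, the following holds with probability $1-e^{-cn}$. For every $u\in\F^n$ and every $r\in[0,M]^m$ with $\sum_i(r_i-1)^2\le n$, there is $X\succeq0$ with $Xu=0$, $\tr X=1$ and $\sum_i|a_i^*Xa_i-r_i^2|\le\eps n$.
\end{lemma}

\begin{proof}
Put $Y_\lambda=n^{-1}\sum_i\lambda_ia_ia_i^*$. By the minimax theorem and interlacing, it suffices to show that the second largest eigenvalue of $Y_\lambda$ is at least $n^{-1}\sum_i\lambda_ir_i^2-\eps$ for all $\lambda\in[-1,1]^m$.

On the event $\|A\|\le C\sqrt n$, the statistic $n^{-1}\tr f(Y_\lambda)$ is $C/n$-Lipschitz in $A$ if $f$ is $1$-Lipschitz. On this event, it deviates from its median by $n^{-1/4}$ with probability at most $e^{-cn^{3/2}}$. Take a union bound over a $1/n$-net of $\lambda$ and the first $n$ members of a convergence-determining family of functions $f$. We obtain events of probability $1-e^{-cn}$ on which the Marchenko--Pastur theorem \cite{SB} applies to every sequence $\lambda$, even one that depends on $A$.

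Suppose the claim fails on these events along a subsequence. We may assume that the empirical law of $\lambda$ converges to some $\nu$, so that the spectral law of $Y_\lambda$ converges to some $\mu$. For $x>\max\operatorname{supp}\mu$, put $\tau=\int(x-t)^{-1}d\mu(t)>0$. By \cite[Section 4]{SC}, $1/\tau\notin\operatorname{supp}\nu$ and
\[
x=\frac1\tau+6\int\frac{\lambda}{1-\tau\lambda}\,d\nu(\lambda).
\]
By continuity from $x=\infty$, we have $1-\tau\lambda>0$ on $\operatorname{supp}\nu$. Whenever $1-\tau\lambda>0$, completing the square gives
\[
\lambda r^2\le\frac\lambda{1-\tau\lambda}+\frac{(r-1)^2}\tau .
\]
Sum this over the indices with $\lambda_i$ near $\operatorname{supp}\nu$; the others contribute $o(n)$. We get $\limsup n^{-1}\sum_i\lambda_ir_i^2\le x$. But the second eigenvalue of $Y_\lambda$ is at least $\max\operatorname{supp}\mu-o(1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
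Every $\alpha\in(1,6)$ is subcritical.
\end{lemma}

\begin{proof}
Let $m=6n$, and let $P$ project onto the range of $A$. Give the vectors $s\in\F^m$ with unimodular entries their uniform measure, and let $Z$ be the measure of those with $\|s-Ps\|^2\le n$. We show by the second moment method that $\P(Z>0)\ge e^{-o(n)}$.

Put $\psi(t)=\frac56\log t+\frac16\log(1-t)$. The beta law of $\|s-Ps\|^2/m$ gives
\[
\E Z=\exp\Big(\tfrac{\beta m}2\big[\psi(\tfrac16)-\psi(\tfrac56)\big]+o(m)\Big).
\]
Given $s$ and $s'$, multiply $s'$ by a phase so that $q=s^*s'/m\ge0$. The vectors $s\pm s'$ are then orthogonal. Let $T$ be the compression of $I-P$ to their span, with diagonal entries $t_\pm$ in these two directions. If both $s$ and $s'$ are counted by $Z$, then
\begin{equation}\label{eq:tpm}
(1+q)t_++(1-q)t_-\le1/3 .
\end{equation}
The matrix $T$ has density proportional to $(\det T)^{\beta(5n-1)/2-1}\det(I-T)^{\beta(n-1)/2-1}$. By Hadamard's inequality, both vectors are counted with probability at most $(\E Z)^2\exp(\frac{\beta m}2G(q)+o(m))$, where $G(q)$ is the maximum of $\psi(t_+)+\psi(t_-)-2\psi(\frac16)$ subject to \eqref{eq:tpm}.

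For independent $s$ and $s'$, Chernoff's bound gives $\P(q\ge t)\le\exp(-\frac{\beta m}2h(t)+o(m))$, where
\[
h(t)=(1+t)\log(1+t)+(1-t)\log(1-t).
\]
In the complex case this uses $\E e^{x\cos\vartheta}\le\cosh^2(x/2)$ for a uniform angle $\vartheta$, which holds coefficient by coefficient. So it suffices to prove $G\le h$ on $[0,1]$.

For $0\le\kappa\le4/5$, the function $\psi(t)-\kappa\log t$ is largest at $t_\kappa=(\frac56-\kappa)/(1-\kappa)$. Use this with $4/5$ for $t_+$ and with $\kappa$ for $t_-$, and maximize subject to \eqref{eq:tpm}. We get $G(q)\le c_\kappa-\frac45\log(1+q)-\kappa\log(1-q)$, where
\[
c_\kappa=\psi(t_\kappa)-\psi(\tfrac16)+\frac45\log\frac8{4+5\kappa}+\kappa\log\frac{5\kappa}{3(4+5\kappa)t_\kappa}.
\]
For each $q$, we thus need a $\kappa$ with $f_\kappa(q):=(\frac95+q)\log(1+q)+(1+\kappa-q)\log(1-q)\ge c_\kappa$. Four values suffice:
\[
\begin{array}{c|c|c|c}
\kappa&\text{range of }q&c_\kappa\text{ is at most}&f_\kappa\text{ at the endpoints is at least}\\\hline
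4/5&[0,0.7]&0&0,\quad0.002\\
1/2&[0.7,0.9]&0.345&0.363,\quad0.351\\
1/3&[0.9,0.95]&0.651&0.735,\quad0.688\\
0&[0.95,1]&1.628&1.686,\quad1.940
\end{array}
\]
It is enough to check the endpoints. In the first row, $f_{4/5}(q)/q^2=\sum_{j\ge1}\big(\frac1{2j-1}-\frac45\big)q^{2j-2}/j$ is decreasing. In the next two rows $f_\kappa$ is concave, and in the last it is increasing. Hence $\P(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-o(n)}$.

If $Z>0$, take a vector $s$ counted by $Z$ and write $Ps=Au$. Put $r_i=\min(|a_i^*u|,\eps^{-1/2})$. Then $\sum_i(r_i-1)^2\le n$, and at most $\eps m$ entries are truncated. Lemma~\ref{lem:flat}, with accuracy $\eps^2$, gives $H=X-uu^*$ with $\|H\|_*\ge1$ and $|a_i^*Ha_i|\le\eps$ for all but $7\eps n$ indices. This happens with probability at least $e^{-o(n)}$. As $\eps$ is arbitrary, deletion finishes the proof.
\end{proof}

The upper bound is a first moment estimate. In place of a net we add Gaussian noise and change the measure, as in PAC-Bayesian arguments \cite{AC}. See \cite{MZ} for related entropy bounds on projections of Gaussian data.

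\begin{lemma}\label{lem:upper}
The ratio $\alpha=14$ for $\F=\R$, and $\alpha=26$ for $\F=\mathbb C$, is not subcritical.
\end{lemma}

\begin{proof}
Let $m=\alpha n$ and $P=UU^*$. Take $(s_1,s_2)=(0.005,0.025)$ in the real case and $(0.02,0.02)$ in the complex case. In both, $\omega:=s_2+(4/\beta-1)s_1=0.04$. For a standard Gaussian $g\in\F$ and $(4/\beta-1)s<\omega$,
\begin{equation}\label{eq:smooth}
\E\frac1{|z+\sqrt sg|^2+\omega}\le\frac1{|z|^2+\omega-(4/\beta-1)s}.
\end{equation}
Indeed, with $v=t/(1+2ts/\beta)$, the left side is $\int_0^\infty(1+2ts/\beta)^{-\beta/2}e^{-\omega t-v|z|^2}dt$. Change variables to $v$, and use $(1+2ts/\beta)^{2-\beta/2}\le e^{(4/\beta-1)st}$ and $v\le t$.

For $z,y\in\F^m$, put $T(z,y)=m^{-1}\sum_i|y_i|^2/(|z_i|^2+\omega)$. Let $\mathcal B_\delta$ be the set of pairs with $T\le1+\delta$ whose Gram matrix, divided by $m$, is within $\delta$ of $\diag(1+s_1,1+s_2)$. With independent standard Gaussians $g_1,g_2\in\F^m$, let $\nu_U$ be the law of $(\sqrt{\alpha(1+s_j)}Pg_j)_{j=1,2}$ given $U$. We bound $\nu_U(\mathcal B_\delta)$ from below on $N'_\eps$, and from above on average.

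Suppose that $N'_\eps$ holds and that $|\alpha P_{ii}-1|\le\eps$ for all $i$. The second condition fails with probability at most $e^{-c_\eps n}$. Apply $\sqrt mU$ to the eigenvectors of the matrix $H_0$ in \eqref{eq:white}. Since $|\tr H_0|\le\alpha\eps$, we obtain orthogonal vectors $z,y^1,y^2,\dots$ of norm $\sqrt m$ in the range of $P$, and probability weights $\pi_j$, with
\[
\sum_i\Big|\sum_j\pi_j|y_i^j|^2-|z_i|^2\Big|\le C\eps m .
\]
So some $y=y^j$ satisfies $m^{-1}\sum_i(|y_i|^2+s_2)/(|z_i|^2+s_2)\le1+C\eps$. Put $z'=z+\sqrt{\alpha s_1}Pg_1$ and $y'=y+\sqrt{\alpha s_2}Pg_2$. By \eqref{eq:smooth}, the mean of $T(z',y')$ over $g_1,g_2$ is at most $1+C\eps$. For $\eps$ small compared with $\delta$, Markov's inequality puts $(z',y')$ in $\mathcal B_\delta$ with probability at least $\delta/3$. The logarithm of the density of $(z',y')$ with respect to $\nu_U$, evaluated at $(z',y')$, is $n\Lambda+o(n)$ in probability, where $\Lambda=\frac\beta2\sum_j\log(1+1/s_j)$. Therefore
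\begin{equation}\label{eq:prior}
\nu_U(\mathcal B_\delta)\ge e^{-n\Lambda-o(n)}.
\end{equation}

Averaged over $U$, a sample from $\nu_U$ is a uniform element of $\St(m,2)$ times an independent upper triangular matrix. Replace the triangular factor by that of two independent Gaussian vectors with coordinate variances $1+s_1$ and $1+s_2$. The result is such a Gaussian pair. If the sample was in $\mathcal B_\delta$, then with probability at least $1/2$ this rescales $z$ by $1+O(\delta)$ and moves $y$ by $O(\delta\sqrt m)$. The new pair then lies in $\mathcal B_{C\delta}$.

On $\mathcal B_{C\delta}$, the Gaussian density is $e^{O(\delta m)}\prod_j(2\pi e(1+s_j)/\beta)^{-\beta m/2}$. Integrating $\exp(-\beta\|z\|^2-\beta mT/2)$ over all pairs bounds the volume of this set by
\[
\Big[e^{\beta(1+s_1)+O(\delta)}(2\pi e/\beta)^{\beta/2}I_\beta\Big]^m,\qquad
I_\beta=\int_\F e^{-\beta|z|^2}(|z|^2+\omega)^{\beta/2}dz .
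\]
Thus $\E\nu_U(\mathcal B_\delta)\le2e^{-m(D-C\delta)}$, where
\[
D=\frac\beta2\log\frac{2\pi e(1+s_1)(1+s_2)}\beta-\beta(1+s_1)-\log I_\beta .
\]

In terms of modified Bessel functions, $I_1=0.02\,e^{0.02}(K_0(0.02)+K_1(0.02))<1.102$, and $I_2=0.27\pi$. So $D>0.33$ and $\Lambda<4.51$ in the real case, while $D>0.308$ and $\Lambda<7.87$ in the complex case. In both cases $\alpha D>\Lambda$. For small $\delta$, \eqref{eq:prior} and Markov's inequality show that $\P(N'_\eps)$ is exponentially small. Now use \eqref{eq:NN}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (iii) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

For (i), choose $\alpha'\in(\alpha_*,\alpha)$. There is $\eps>0$ such that $\P(N_\eps(\lfloor\alpha'n\rfloor,n))<e^{-\eps n}$ for all large $n$. Let $\eta\le1/2$ be so small that $(1-\eta)\alpha\ge\alpha'$. If some $H\in\cK$ has $\|\cA(H)\|_1\le\eps\eta m$, then $|a_i^*Ha_i|\le\eps$ on some set of $m-\lfloor\eta m\rfloor$ rows. A fixed set of this size contains at least $m/(4\alpha'n)$ disjoint groups of $\lfloor\alpha'n\rfloor$ rows, and $N_\eps$ must occur in each group. So such an $H$ exists with probability at most
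\[
\binom m{\lfloor\eta m\rfloor}e^{-\eps m/(4\alpha')}\le e^{-\gamma m},
\]
provided that $\eta$ is small. If $X\succeq0$, then $X-x_0x_0^*$ has at most one negative eigenvalue. Hence, with probability at least $1-e^{-\gamma m}$,
\begin{equation}\label{eq:lowerA}
\|\cA(X-x_0x_0^*)\|_1\ge\eps\eta m\,\|X-x_0x_0^*\|_*\quad\text{for all }X\succeq0\text{ and }x_0\in\F^n .
\end{equation}
This proves (i).

For (ii), choose $\alpha'\in(1,\alpha_*)$ and $\delta\in(0,1/2)$ with $\alpha(1+3\delta)<\alpha'$. Put $n'=\lfloor n/(1+3\delta)\rfloor$. For large $n$, we have $m\le\lfloor\alpha'n'\rfloor$ and $n\ge n'+2\lceil\delta n'\rceil$. Corollary~\ref{cor:all} allows us to apply Lemma~\ref{lem:exact} with $\alpha'$ and $n'$, and its conclusion survives removing rows and adding columns. So with probability tending to one there are $u',V'$ with $\cA(V'V'^*)=\cA(u'u'^*)$ and $\tr V'V'^*<\|u'\|^2$. Take $x_0=u'$. \qed

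\subsection{Stability}

We prove Theorem~\ref{thm:stab} on the event \eqref{eq:lowerA}. As in \cite{CL}, comparing $\hat X$ with $x_0x_0^*$ in \eqref{eq:PLn} gives $\|\cA(\hat X)-b\|_1\le\|w\|_1$, and so $\|\cA(\hat X-x_0x_0^*)\|_1\le2\|w\|_1$. The theorem follows with $C_\alpha=2/(\eps\eta)$. \qed

\end{document}
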